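# ACCESS TO ALL GRADIENTS WHEN N EXCEEDS d: SHARP BOUNDS FOR GAUSSIAN GRADIENTS

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Yu considered a maximum of $N<d$ nearly orthogonal affine functions behind the barrier of Marsden et al., and showed that one stored point gives access to all $N$ gradients in $N$ queries. We determine what becomes of this result for $d\le N\le\mathrm{poly}(d)$ independent Gaussian gradients. Algorithms may be randomized, have $M\ge d$ bits of memory, and may initialize that memory with full knowledge of the function.

If $M=o(N)$, then $N\ln\frac{N}{M\ln 2}-o(N)$ queries are necessary. This is attained up to $o(N)$ when the offsets are nearly equal and $M\ge d\ln^{13}N$. Hence, for memory $d\,\mathrm{polylog}\,d$, the condition $N<d$ can be relaxed by at most logarithmic factors.

If the offsets only satisfy Yu's $\ell^2$ condition with a constant radius $r<1/\sqrt2$, the loss is polynomial. With $d\ln^{13}N\le M\le d^{1+o(1)}$ and $M=o(N)$, the optimal number of queries for the worst such offsets is
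$$d^{1+o(1)}\,(N/d)^{\frac{1+\sqrt2r}{1-\sqrt2r}}.$$

## 2. Notations

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, $\mu=\mathcal N(0,I_d/d)$ and $\ell=\ln N$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Limits are taken as $d\to\infty$. An event holds *w.h.p.* if it has probability $1-o(1)$, and *w.o.p.* if it has probability $1-d^{-\omega(1)}$.

Besides the usual Gaussian, Chernoff and Bernstein tail bounds, we use five known facts.

- **(F1)** (Royen [7].) For origin-symmetric closed convex sets, $\mu(\bigcap_jS_j)\ge\prod_j\mu(S_j)$.
- **(F2)** (Nelson's hypercontractivity.) If $X,Y\sim\mu$ are independent and $\psi(x)=\mathbb P[(x+Y)/\sqrt2\in S]$, then $\mathbb E\psi(X)^2\le\mu(S)^{4/3}$.
- **(F3)** (Borell; Sudakov–Tsirelson.) If a set has standard Gaussian measure $\bar\Phi(a)$, its $t$-neighborhood has measure at least $\bar\Phi(a-t)$.
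- **(F4)** (Slepian.) Jointly Gaussian standard normals $W_1,\dots,W_m$ with nonnegative covariances satisfy $\mathbb P[\max_jW_j\le a]\ge\Phi(a)^m$.
- **(F5)** (Davidson–Szarek.) An $m\times n$ standard Gaussian matrix with $m\le n$ has $\sigma_{\min}\ge\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.

## 3. Theories and proofs

As in Yu [1] and Marsden et al. [2], let $f_i(x)=\langle v_i,x\rangle-\gamma_i$ and
$$F(x)=\max\Big\{\max_{i\le N}f_i(x),\ d^5\|Ax\|_\infty-1\Big\},\qquad x\in\mathbb B.\tag{3.1}$$
The second term is the *barrier*. The oracle returns $F(x)$ and the gradient of an active piece, with ties broken by a fixed rule. It also names that piece; for $f_i$ the name can already be read from $\langle v_i,x\rangle-F(x)$. A gradient is *seen* once it has been returned.

**Assumption 1.**

(a) *The $v_i$ are independent with law $\mu$, and $d\le N\le d^{C}$ for a constant $C$.*

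(b) *$d$ is even, and $A\in\{\pm1\}^{d/2\times d}$ is a fixed matrix with $\sigma_{\min}(A)=\Omega(\sqrt d)$.*

(c) *The offsets are fixed and known, and $-2\le\gamma_1<\dots<\gamma_N\le1/2$.*

An *$M$-bit scheme* has two phases, which share a read-only random string. The initialization sees the whole instance and writes an $M$-bit state. The access phase is memory-constrained in the sense of [2]. Each query is a function of the state, the time step and the random string. The next $M$-bit state is a function of these data and the answer.

Let $T^*(M,\gamma)$ be the least number of queries with which a scheme sees all $N$ gradients with probability at least $2/3$. Our lower bounds hold even if the access phase is given $A$ for free. Our schemes learn about $A$ only through their state and the oracle.

We first set up a tool for the upper bounds. Let $H=\mathrm{Ker}(A)$ and let $\Pi$ be the orthogonal projection onto $H$. The vectors $w_i=\sqrt d\,\Pi v_i$ are standard Gaussians in $H$. Put $\delta_i=\gamma_N-\gamma_i$, and define the *score* of piece $i$ at $x\in H$ by
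$$s_i(x)=\sqrt d\,(f_i(x)+\gamma_N)=\langle w_i,x\rangle+\sqrt d\,\delta_i.\tag{3.2}$$
The barrier equals $-1$ on $H$. So the piece with the highest score is returned whenever that score is at least $-\sqrt d/4$.

Let $k=\lceil\ell^{11}\rceil$. A *frame* is a $d\times k$ matrix $Z$ with orthonormal columns in $H$. A *probe* is a vector $\xi=Z\zeta/\sqrt k$, where $\zeta\sim\mathcal N(0,I_k)$ comes from the random string. W.o.p. $\|\xi\|=1+o(1)$. With $z_i=Z^Tw_i/\sqrt k$ we have $\langle w_i,\xi\rangle=\langle z_i,\zeta\rangle$. For a family of $w_i$ independent of $Z$, Bernstein's inequality gives w.h.p.
$$\max_{i,j}\big|\langle z_i,z_j\rangle-\mathbf 1_{i=j}\big|=O(\sqrt{\ell/k})=O(\ell^{-5}).\tag{3.3}$$

**Lemma 2.** *Let $X_1,\dots,X_m$, with $m\le N$, be centered and jointly Gaussian, with $|\mathbb EX_iX_j-\mathbf 1_{i=j}|\le\beta=O(\ell^{-5})$. For $0\le\Delta\le\sqrt\ell/2$,*
$$\mathbb P[X_1>X_j+\Delta\text{ for all }j\ge2]\ge\big(1-O(\ell^{-3/2})\big)\,e^{-5\Delta\sqrt\ell}/m.$$

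*Proof.* Let $W_1$ be $X_1$ scaled to unit variance. For $j\ge2$ write $X_j=c_jW_1+Y_j$, with $(Y_j)$ independent of $W_1$. Then $|c_j|\le2\beta$ and $|\mathbb EY_iY_j-\mathbf 1_{i=j}|\le2\beta$.

Take an independent standard normal $Y_0$, and let $W_j$ be $Y_j+\sqrt{2\beta}\,Y_0$ scaled to unit variance. Then $W_2,\dots,W_m$ have nonnegative covariances and are independent of $W_1$. Except with probability $N^{-6}$, $|Y_0|$ and all $|W_j|$ are at most $4\sqrt\ell$. In that case $|X_j-W_j|=O(\sqrt{\beta\ell})=O(\ell^{-2})$ for every $j$.

By (F4), for some $\Delta'=\Delta+O(\ell^{-2})$ the required probability is at least
$$\int\Phi(a)^{m-1}\phi(a+\Delta')\,da-N^{-6}.$$
For $a\le4\sqrt\ell$ we have $\phi(a+\Delta')\ge e^{-5\Delta'\sqrt\ell}\phi(a)$. So the integral is at least $e^{-5\Delta'\sqrt\ell}\,\Phi(4\sqrt\ell)^m/m$. The claim follows because $\Phi(4\sqrt\ell)^m\ge1-N^{-7}$ and $e^{-5\Delta\sqrt\ell}/m\ge N^{-7/2}$. □

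### 3.1. The cost of accessing all gradients

Suppose for intuition that the oracle were a table of independent uniform indices. Then $T$ lookups would collect all $N$ indices with probability about $\exp(-Ne^{-T/N})$, and $M$ stored bits would select the best of $2^M$ attempts. The true oracle offers much more, since it returns exact vectors and accepts any query in the ball. Our first theorem shows that this saves only $o(N)$ queries.

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *Let $d\le M=o(N)$ and fix $\kappa>0$. An $M$-bit scheme making at most $N\ln\frac N{M\ln2}-\kappa N$ queries sees all gradients with probability $e^{-\Omega(M)}$.*
2. *If $\gamma_N-\gamma_1\le d^{-1/2}\ell^{-2}$ and $d\ell^{13}\le M=o(N)$, then*
$$T^*(M,\gamma)=N\ln\frac N{M\ln2}+o(N).$$
3. *If $\gamma_N-\gamma_1\le d^{-1/2}\ell^{-2}$ and $M\ge1.5N+d\ell^{13}$, then $T^*(M,\gamma)=N$.*

Thus access in $O(N)$ queries needs $M=\Omega(N)$.

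Unequal offsets cost more. Let $\Gamma_r$ be the set of offsets in Assumption 1(c) with $\sum_i\delta_i^2\le r^2$, which is the $\ell^2$ condition used in [1]. When $N$ is small, a stepping point makes all pieces equal. When $N\gg d$, a point that cancels the large $\delta_i$ perturbs the other pieces, and there are too few dimensions to undo this. The pieces that it lowers become hard to see.

**Theorem 4.** *Suppose that Assumption 1 holds. Fix $0<r<1/\sqrt2$, and let $\rho=\sqrt2\,r$ and $\theta=\frac{1+\rho}{1-\rho}$.*

1. *There is $\gamma\in\Gamma_r$ such that $T^*(M,\gamma)\ge M(N/M)^{\theta-o(1)}$ whenever $d\le M=o(N)$.*
2. *For every $\gamma\in\Gamma_r$ and $M\ge d\ell^{13}$, we have $T^*(M,\gamma)\le d^{1+o(1)}(N/d)^\theta$.*

*Hence, if $d\ell^{13}\le M\le d^{1+o(1)}$ and $M=o(N)$, then $\sup_{\gamma\in\Gamma_r}T^*(M,\gamma)=d^{1+o(1)}(N/d)^\theta$.*

Statement 2 is achieved by Algorithm 1. Around each of many random centers, it collects the highest pieces one layer at a time. After each layer it pushes the collected pieces down, which exposes the next layer.

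Fix a small constant $\tau>0$ with $\tau<1/72$, $\rho<1-2\tau$ and $N^\tau\le\sqrt d$. Set
$$b^2=(1-2\tau)^2-\rho^2,\qquad h_0=\sqrt{2\ln(N^{1+\tau}/d)},\qquad h_t=h_0+t\tau^2\sqrt\ell,$$
$$t_{\max}=\lceil\sqrt\ell/\tau^2\rceil,\qquad n_c=\big\lceil N^\tau(N^{1+\tau}/d)^{(1+\rho)^2/b^2}\big\rceil.$$
The initialization computes the following objects.

- A piece $i$ is *raised* if $\sqrt d\,\delta_i>\ell^{1/4}$, and *ordinary* otherwise.
- The stepping point $x_s$ is the shortest vector in $H$ at which all raised pieces have score zero.
- An ordinary piece is *low* if $\langle w_i,x_s\rangle<-\rho h_0$.
- $Z$ is a frame orthogonal to the raised $w_i$, chosen using only them and $A$. Probes are drawn from $Z$.
- $Z'$ is a frame depending only on $A$, and $z_i'=Z'^Tw_i/\sqrt k$.

The routine `Project` approximates $\Pi$ using the oracle and is described in the proof.

**Algorithm 1: Access all gradients when N ≥ d**

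```
Stored: x_s, Z, Z', and z'_i for every raised or low i
for each stored z'_i do Query(x_s + τ Z' z'_i)
repeat n_c times
    x = x_s + b ξ for a fresh probe ξ;  I = ∅;  S = 0
    for t = t_max, ..., 1 do
        y = the component of Project(4ℓS/√d) orthogonal to x
        repeat ⌈d N^(35τ)⌉ times
            Query(x − y + τ ξ') for a fresh probe ξ'
            if the answer is an ordinary v_i with i ∉ I
                    and √d <v_i, x> ≥ h_(t−1) then
                add i to I;  S = S + v_i
```

Queries outside $\mathbb B$ are skipped, and the algorithm aborts if $|I|>d$.

The closest lower bounds are those of Marsden et al. [2], Blanchard et al. [3], Chen and Peng [4], and Menart et al. [5]. They concern minimization without an initialization, and their hardness comes from the cost of remembering $A$. Our lower bounds allow any initialization and free access to $A$. They remain nontrivial for $M\gg d^2$ when $N\gg M$. Random probing has been used before to list the vertices of a polytope, for example by Bhattacharyya et al. [6].

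### 3.2. Comparison with the assumptions of Yu

Under Assumption 1, Bernstein's inequality gives w.h.p., for all $i,j$,
$$\|v_i\|=1+o(1),\qquad\langle\Pi v_i,v_j\rangle=\tfrac12\mathbf 1_{i=j}+O(\sqrt{\ell/d}).$$
So condition (a) of [1] holds up to a factor $1-o(1)$, and its condition (c) holds. The coherence is $\beta=O(\sqrt{\ell/d})$, as for the sign vectors of [2].

We drop both $N<d$ and $N\beta=o(1)$. The first cannot be dropped alone: $N\beta=o(1)$ makes the Gram matrix of the $\Pi v_i$ diagonally dominant, which forces $N\le d/2$.

For $\gamma\in\Gamma_r$ with $\gamma_N=0$, the function $\max_if_i$ lies between $-o(1)$ and $1+r+o(1)$ on $\mathbb B$. The lower estimate follows by averaging the pieces. Condition (d) of [1] therefore holds when $2r(1+r)<1-\alpha$, where $\alpha$ is its slack constant. With $\alpha=0.04$ this allows $r=1/\sqrt8$. Then $\theta=3$, and Theorem 4 gives a worst-case cost of $N^3/d^{2+o(1)}$.

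If the offsets $\gamma_i=i\gamma_1$ of [2] belong to $\Gamma_r$, then $\gamma_N-\gamma_1=O(N^{-1/2})$. So Theorem 3(2) applies to them throughout its range of $M$.

Our lower bounds use the Gaussian law, and we do not claim them for sign vectors. Our upper bounds count only the access phase. In Theorem 3 they use a random string of exponential length.

### 3.3. Proof of Theorems

Each answer certifies that a halfspace contains no unseen gradient. We show that a short block of queries can clear only a small Gaussian measure, whereas success requires clearing almost all of it. We then bound how efficiently the blocks can cover the space.

Splitting a run into blocks and taking a union bound over states is the method of Borodin and Cook [10]. Lemma 5 is a discrete version of the classical random time change for point processes. The first part of Lemma 6 is in the spirit of the sample compression bounds of Littlestone and Warmuth.

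**Lemma 5.** *Fix $v_1$. Consider a deterministic algorithm with no initial information about $v_2,\dots,v_N$, and let*
$$K_{i,t}=\{v:\langle v,x_s\rangle-\gamma_i\le F(x_s)\text{ for all }s\le t\},\qquad q_{i,t}=\mu(K_{i,t}),$$
*where $x_1,x_2,\dots$ are its queries. The transcript can be coupled with independent uniform variables $U_2,\dots,U_N$ on $[0,1]$ so that, almost surely, for all $i\ge2$ and all $t$, the gradient $v_i$ is seen by time $t$ if and only if $U_i\ge q_{i,t}$.*

*Proof.* A transcript fixes the seen vectors and constrains each unseen $v_i$ separately to $K_{i,t}$, up to null sets. So, given the transcript, the unseen vectors are independent with laws $\mu(\cdot\mid K_{i,t})$.

We generate a transcript with the same law from the $U_i$. We maintain the invariant that, given the transcript up to time $t$, the $U_i$ of unseen pieces are independent and uniform on $(0,q_{i,t})$.

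A query $x_t=0$ returns $v_1$ and changes nothing. For $x_t\neq0$ and unseen $i\ge2$, the function
$$\Psi_i(y)=\mu\big(K_{i,t-1}\cap\{v:\langle v,x_t\rangle-\gamma_i\le y\}\big)$$
is continuous and increases from $0$ to $q_{i,t-1}$. Put $Y_i=\min\{y:\Psi_i(y)\ge U_i\}$. By the invariant, the $Y_i$ have the correct joint conditional law of the values $f_i(x_t)$.

Let $F(x_t)$ be the maximum of the $Y_i$, the known pieces and the barrier. If an unseen $i$ attains it, draw $v_i$ with fresh randomness from $\mu(\cdot\mid K_{i,t-1})$ conditioned on $f_i(x_t)=Y_i$, and return it.

Now $q_{i,t}=\Psi_i(F(x_t))$. For a newly seen piece this equals $U_i$. Every other unseen piece is conditioned exactly on $U_i<q_{i,t}$, up to a null set, so the invariant persists. Since $q_{i,t}$ is nonincreasing in $t$, the claim follows. □

Take integers $2\le G<N$ and $B\ge1$, and let $n=\lfloor(N-1)/G\rfloor$ and $i_g=1+gn$. For $1\le g\le G$, *group $g$* consists of the $n$ indices in $(i_{g-1},i_g]$. Cut a run of $T$ queries into $J=\lceil T/B\rceil$ blocks of at most $B$ queries. For $1\le g<G$ define the convex set
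$$K_g^j=\{v:\langle v,x_t\rangle-\gamma_{i_g}\le F(x_t)\text{ for all }t\text{ in block }j\}.$$

**Lemma 6.** *For every $M$-bit scheme, every $v_1$ and all $D,Q>0$,*
$$\mathbb P\Big[\exists j:\ n\sum_{g<G}\big(1-\mu(K_g^j)\big)>B+D+1\Big]\le J\,2^M(N+1)^Ge^{-D^2/(2B+2D)},\tag{3.4}$$
$$\mathbb P\Big[\text{all gradients are seen and }n\sum_{g<G}\mu\Big(\bigcap_jK_g^j\Big)>Q+1\Big]\le2^M(N+1)^Ge^{-Q}.\tag{3.5}$$

*Proof.* Fix the random string. Because the offsets are sorted, $q_{i,t}$ is nondecreasing in $i$.

For (3.4), fix $j$ and a starting state, and apply Lemma 5 to block $j$ run from that state. Round $1-\mu(K_g^j)$ down to a multiple $\nu_g$ of $1/N$. On the event in question, $n\sum_g\nu_g\ge B+D$. Each $i$ in group $g$ with $U_i\ge1-\nu_g$ is seen in the block, so there are at most $B$ such indices in total.

For a fixed vector $(\nu_g)$, this count is a sum of independent indicators with mean at least $B+D$. By Chernoff's bound, it is at most $B$ with probability at most $e^{-D^2/(2B+2D)}$. Take a union bound over $(\nu_g)$, the state and $j$.

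For (3.5), fix an initial state and apply Lemma 5 to the whole run. Round $\mu(\bigcap_jK_g^j)$ down to a multiple $\nu_g$ of $1/N$, so that $n\sum_g\nu_g\ge Q$. If all gradients are seen, then $U_i\ge\nu_g$ for every $i$ in group $g+1$. For fixed $(\nu_g)$ this has probability $\prod_g(1-\nu_g)^n\le e^{-Q}$. Take a union bound again. □

The sets $K_g^j$ need not be symmetric, nor centered as in the extension of (F1) by Nakamura and Tsuji [8]. Replacing $K$ by $K\cap(-K)$ would lose a factor of two in Theorem 3. We avoid this loss by rotating two independent copies, a device also used by Schechtman et al. [9].

**Lemma 7.** *Let $K_1,\dots,K_J$ be closed convex sets. Put $\varepsilon_j=1-\mu(K_j)$, $\Lambda=\sum_j\varepsilon_j$ and $\eta=16\sum_j\varepsilon_j^{4/3}$. If $\eta\le1/2$, then*
$$\mu\Big(\bigcap_jK_j\Big)\ge\exp\big(-\Lambda-2\eta(\Lambda+1)\big).$$

*Proof.* The set $S_j(x)=\{y:(x+y)/\sqrt2\in K_j,\ (x-y)/\sqrt2\in K_j\}$ is symmetric and convex. Put $a_j(x)=1-\mu(S_j(x))$. For independent $X,Y\sim\mu$, the vectors $(X\pm Y)/\sqrt2$ are independent with law $\mu$. So (F1) gives
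$$\mu\Big(\bigcap_jK_j\Big)^2=\mathbb E\,\mu\Big(\bigcap_jS_j(X)\Big)\ge\mathbb E\prod_j\big(1-a_j(X)\big).$$
We have $a_j(x)\le2\,\mathbb P[(x+Y)/\sqrt2\notin K_j]$. Hence $\mathbb E\sum_ja_j\le2\Lambda$, and $\mathbb E\sum_ja_j^2\le\eta/4$ by (F2).

By Markov's inequality, the event $\sum_ja_j^2\le1/4$ has probability at least $1-\eta$. On it, $1-a_j\ge e^{-a_j-a_j^2}$. Jensen's inequality, conditioned on this event, yields
$$\mu\Big(\bigcap_jK_j\Big)^2\ge(1-\eta)\exp\Big(-\frac{2\Lambda+\eta/4}{1-\eta}\Big).$$
Finish with $1-\eta\ge e^{-2\eta}$ and $(1-\eta)^{-1}\le1+2\eta$. □

**Lemma 8.** *Let $u$ be a unit vector, $0<\rho<1$ and $h\ge0$. Let $W$ be a finite union of halfspaces $\{v:\langle v,x\rangle>c_x\}$ whose normals $x\ne0$ satisfy $\langle x,u\rangle\le-\rho\|x\|$. If $\mu(W)\le\bar\Phi(h)/2$, then*
$$\mu\big(W\ \big|\ \sqrt d\,\langle v,u\rangle\ge h\big)\le\bar\Phi\Big(h\sqrt{\tfrac{1+\rho}{1-\rho}}\Big).$$

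*Proof.* Rescale so that $\mu$ is the standard Gaussian measure. Let $W_z=\{y\perp u:zu+y\in W\}$ and $c=\rho/\sqrt{1-\rho^2}$.

For a unit normal $x$ and $t\ge0$, moving by $-tu$ increases $\langle v,x\rangle$ by at least $\rho t$. A move of length $ct$ orthogonal to $u$ decreases it by at most $\rho t$. So $W_{z-t}$ contains the $ct$-neighborhood of $W_z$. In particular the sections shrink as $z$ grows, and it suffices to bound the measure $\bar\Phi(a)$ of $W_h$.

By (F3), for $z\le h$ the section $W_z$ has measure at least $\bar\Phi(a-ch+cz)$. This expression decreases in $z$, so the range $z\le h$ carries at least half of its Gaussian integral. Therefore
$$\bar\Phi(h)\ge2\mu(W)\ge\int\bar\Phi(a-ch+cz)\phi(z)\,dz=\bar\Phi\Big(\frac{a-ch}{\sqrt{1+c^2}}\Big).$$
Hence $a\ge h(c+\sqrt{1+c^2})=h\sqrt{(1+\rho)/(1-\rho)}$. □

**Proof of Theorem 3.** Write $\lambda=N/M$ and $L=\ln\lambda$. In statements 1 and 2, both tend to infinity.

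*Statement 1.* Apply Lemma 6 with
$$G=\lceil L^2\rceil,\qquad B=\lceil M\sqrt\lambda\,\rceil,\qquad D=4\sqrt{BM},\qquad Q=e^{\kappa/2}M\ln2.$$
For large $d$ we have $D\le B$, so $D^2/(2B+2D)\ge4M$. Also $\ln J+G\ln(N+1)=O(\ell^3)=o(M)$. Both probabilities in Lemma 6 are thus $e^{-\Omega(M)}$. It remains to show that, outside the event in (3.4), the inequality inside (3.5) holds.

Put $\varepsilon_{g,j}=1-\mu(K_g^j)$ and $\Lambda_g=\sum_j\varepsilon_{g,j}$. We have $T/N=O(L)$, $B/N=O(\lambda^{-1/2})$, $D/B=O(\lambda^{-1/4})$ and $n(G-1)=N(1-O(L^{-2}))$. Outside the event in (3.4), these give
$$\frac1{G-1}\sum_{g<G}\Lambda_g\le\frac{J(B+D+1)}{n(G-1)}\le\frac TN+o(1).$$
In particular $\Lambda_g=O(L^3)$. Also $\varepsilon_{g,j}\le(B+D+1)/n=O(L^2\lambda^{-1/2})$. For each $g$, Lemma 7 therefore applies with $\eta=O(L^4\lambda^{-1/6})$, and $\eta(\Lambda_g+1)=o(1)$. By convexity of the exponential,
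$$n\sum_{g<G}\mu\Big(\bigcap_jK_g^j\Big)\ge(1-o(1))Ne^{-T/N}\ge(1-o(1))\,e^\kappa M\ln2>Q+1.$$

*Statement 2.* Store a frame $Z$ depending only on $A$, and assume (3.3). Rounding its entries to a sufficiently small inverse polynomial takes $O(d\ell^{12})=o(M)$ bits. It changes scores and the barrier by $O(1/d)$.

Query $\xi/2$ for a probe $\xi$. By (3.2), piece $i$ is returned if $\|\xi\|\le3/2$ and $\langle w_i,\xi\rangle>\langle w_j,\xi\rangle+3\ell^{-2}$ for all $j\neq i$. By Lemma 2, given the instance, each piece is returned with probability
$$p_i\ge\big(1-O(\ell^{-3/2})\big)/N.\tag{3.6}$$

Fix $\kappa>0$ and let $T'=N\ln\frac N{M\ln2}+\kappa N$. A *trial* consists of $T=\lceil T'+\kappa N\rceil$ independent probes. Comparing with a Poisson number of probes of mean $T'$, a trial sees all gradients with probability at least
$$\prod_i(1-e^{-T'p_i})-\mathbb P[\mathrm{Poisson}(T')>T]\ \ge\ 2^{-(e^{-\kappa}+o(1))M}-e^{-\Omega(N/L)}.$$
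The last term is negligible because $M=o(N/L)$.

The random string specifies $2^{(1-o(1))M}$ independent trials, as many as the remaining memory can index. W.h.p. one of them succeeds. The initialization stores its index, and the access phase replays it. Since $\kappa$ is arbitrary, this matches statement 1.

*Statement 3.* By (3.6), a trial of exactly $N$ probes succeeds with probability $N!\prod_ip_i\ge e^{-N-o(N)}$. Since $1.5>\log_2e$, an index of $1.5N$ bits suffices. This is the classical brute-force construction of a minimal perfect hash function; compare [11]. Clearly $T^*\ge N$. □

**Proof of Theorem 4.**

*Statement 1.* Take $\gamma_1=-\sqrt{r^2-1/N}$ and $\gamma_i=-(N-i)/N^2$ for $i\ge2$. Then $\gamma\in\Gamma_r$. W.h.p. $\|v_1\|\le2$ and $\|\Pi v_1\|=1/\sqrt2+o(1)$. Fix such a $v_1$ and put $u=\Pi v_1/\|\Pi v_1\|$.

Fix $1<\theta''<\theta'<\theta$ and write $\theta'=\frac{1+\rho'}{1-\rho'}$, so that $\rho'<\rho$. We show that a scheme with $T\le M(N/M)^{\theta''}$ succeeds with probability $o(1)$.

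Apply Lemma 6 with $G=2$, $B=Q=M$ and $D=5M$. Except with probability $e^{-\Omega(M)}$, every block satisfies $1-\mu(K_1^j)\le13M/N$, and success implies
$$\mu\Big(\bigcap_jK_1^j\Big)\le3M/N.\tag{3.7}$$

Each query $x$ removes the set $\{v:\langle v,x\rangle>F(x)+\gamma_{i_1}\}$. If $F(x)\ge d^{-1/4}$, this set has measure at most $e^{-\sqrt d/8}$.

Otherwise, the barrier gives $\|Ax\|_\infty\le2d^{-5}$, so $\|x-\Pi x\|=O(d^{-5})$. The piece $f_1$ gives $\langle v_1,x\rangle\le-r+o(1)$. Together these imply
$$\langle u,x\rangle\le-\rho+o(1)\le-\rho'\|x\|.$$

Let $W^j$ be the union of the halfspaces of this second kind in block $j$. Define $h$ by $\bar\Phi(h)=26M/N$, so that $\mu(W^j)\le\bar\Phi(h)/2$. By Lemma 8, the fraction of $\{v:\sqrt d\langle v,u\rangle\ge h\}$ covered by all the $W^j$ is at most
$$J\,\bar\Phi(h\sqrt{\theta'})\le2(N/M)^{\theta''-\theta'+o(1)}=o(1).$$
Thus $\mu(\bigcap_jK_1^j)\ge(26-o(1))M/N-Te^{-\sqrt d/8}$, which rules out (3.7).

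*Statement 2.* We analyze Algorithm 1 in exact arithmetic with an exact projection, and remove these idealizations at the end. Note that $12\tau\sqrt\ell<\sqrt{2\tau\ell}\le h_0\le2\sqrt\ell$.

**The stepping point.** There are at most $r^2d/\sqrt\ell=o(d)$ raised pieces. By (F5), their vectors $w_i$ form a matrix with $\sigma_{\min}\ge(1-o(1))\sqrt{d/2}$ w.o.p. The equations $\langle w_i,x_s\rangle=-\sqrt d\,\delta_i$ therefore have a shortest solution with $\|x_s\|\le\rho+o(1)$.

Condition on the raised vectors. The ordinary $w_i$ are independent of $x_s$ and $Z$, and $Z^Tx_s=0$. W.h.p. (3.3) holds for $Z$ on the ordinary pieces and for $Z'$ on all pieces.

**Raised and low pieces.** The expected number of low pieces is at most $Ne^{-(1-o(1))h_0^2/2}=dN^{-\tau+o(1)}$. So w.h.p. at most $d$ vectors $z_i'$ are stored.

W.o.p. all scores at $x_s$ are $O(\ell)=o(\sqrt k)$ in absolute value. Adding $\tau Z'z_i'$ increases score $i$ by $(1+o(1))\tau\sqrt k$ and changes every other score by $o(\sqrt k)$. The query lies in $\mathbb B$, so the first loop sees every raised or low piece.

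**One center.** Consider $x=x_s+b\xi$. W.o.p. $b/2\le\|x\|\le1-2\tau+o(1)$. Given $x$, the numbers $a_i=\langle w_i,x\rangle$ for ordinary $i$ are independent centered Gaussians of variance at most one. Define
$$I(h)=\{i\text{ ordinary}:a_i\ge h\},\qquad E=I(h_0-12\tau\sqrt\ell).$$
By Gaussian and Chernoff bounds, w.o.p.
$$\max_i|a_i|<\ell,\qquad|I(h_0)|\le2dN^{-\tau},\qquad|E|\le2dN^{23\tau}.\tag{3.8}$$
We prove by downward induction that stage $t$ starts with $I=I(h_t)$. For $t=t_{\max}$ both sets are empty.

Let $w_i^\perp$ be the component of $w_i$ orthogonal to $x$. If $I=I(h_t)$, the algorithm uses
$$y_t=\frac{4\ell}d\sum_{i\in I(h_t)}w_i^\perp.$$
The ordinary $w_i^\perp$ are independent standard Gaussians in $H\cap x^\perp$, independent of all the $a_i$. Given the $a_i$ and $w_j$, the sum $\sum_{i\in I(h_t)\setminus\{j\}}\langle w_j,w_i^\perp\rangle$ is thus centered Gaussian. Its variance is at most $|I(h_0)|\,\|w_j\|^2=O(d^2N^{-\tau})$ w.o.p. It follows that w.o.p., for all $t$ and all $j\le N$,
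$$\|y_t\|=o(1),\qquad\langle w_j,y_t\rangle=\begin{cases}(2+o(1))\ell,&j\in I(h_t),\\ o(1),&j\notin I(h_t).\end{cases}\tag{3.9}$$

Now fix the instance and $x$, draw $\xi'$, and put $X_j=\langle w_j,\xi'\rangle$. Except with probability $N^{-10}$, the query $x-y_t+\tau\xi'$ lies in $\mathbb B$ and all $|X_j|\le5\sqrt\ell$. By (3.8) and (3.9), the scores there are:

- $o(1)$ for raised pieces;
- negative for pieces in $I(h_t)$;
- $a_j+\tau X_j+O(\ell^{1/4})$ for all other pieces.

Take $i\in I(h_{t-1})\setminus I(h_t)$, and suppose that $X_i>X_j+2\tau\sqrt\ell$ for every $j\in E\setminus\{i\}$. The score of $i$ is at least $h_0-5\tau\sqrt\ell-O(\ell^{1/4})>1$, so it beats the first two kinds of pieces.

It also beats each other piece $j$ of the third kind. If $j\in E$, then $a_j-a_i\le\tau^2\sqrt\ell$ while $\tau(X_i-X_j)>2\tau^2\sqrt\ell$. If $j\notin E$, then $a_i-a_j\ge12\tau\sqrt\ell$ while $\tau|X_i-X_j|\le10\tau\sqrt\ell$.

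By Lemma 2 and (3.8), each query therefore returns $v_i$ with probability at least
$$\frac{(1-o(1))N^{-10\tau}}{2dN^{23\tau}}-N^{-10}\ge\frac1{dN^{34\tau}}.$$
W.o.p. the stage sees every such $i$ and ends with $I=I(h_{t-1})$. This completes the induction, so all of $I(h_0)$ is seen. A union bound extends this to all $n_c=\mathrm{poly}(d)$ centers.

**All centers.** Fix the instance and an ordinary piece $i$ that is not low. A random center has $a_i\ge h_0$ with probability at least
$$\bar\Phi\Big(\frac{(1+\rho)h_0}{b\|z_i\|}\Big)\ge(N^{1+\tau}/d)^{-(1+\rho)^2/b^2-o(1)}.$$
By the choice of $n_c$, w.o.p. every such piece belongs to $I(h_0)$ for some center. Hence w.h.p. all gradients are seen.

**Projection.** We use the greedy relaxation method of Agmon and Motzkin–Schoenberg. Given $y\neq0$, query $y/\|y\|$. If the answer is a barrier piece with row $a$, replace $y$ by $y-\langle a,y\rangle a/d$. This preserves $\Pi y$ and decreases $\|y-\Pi y\|^2$ by
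$$\|Ay\|_\infty^2/d\ \ge\ 2\sigma_{\min}^2(A)\,\|y-\Pi y\|^2/d^2=\Omega(1/d)\,\|y-\Pi y\|^2.$$
Stop after $O(d\ell)$ steps, or earlier if $y=0$ or some $f_i$ is returned. The input has polynomial norm and all $f_i$ are $O(1)$ on $\mathbb B$. So at termination both $\|Ay\|_\infty$ and $\|y-\Pi y\|$ are $O(d^{-5}\|\Pi y\|+d^{-6})$.

For our input $4\ell S/\sqrt d$, (3.8) and (3.9) give $\|\Pi y\|\le\|y_t\|+O(\ell^2N^{-\tau})=o(1)$. Thus the barrier is $-1+o(1)$ at the queries analyzed above, and their scores change by $o(1)$.

**Precision and cost.** Round all stored numbers to precision $d^{-C'}$ for a sufficiently large constant $C'$. The only comparisons without slack are the tests $a_i\ge h_{t-1}$. There are polynomially many triples of a center, an index and a level, and each $a_i$ has bounded density. So w.h.p. rounding changes none of these tests.

The state consists of $O(dk)$ numbers of $O(\ell)$ bits each, which is fewer than $d\ell^{13}$ bits. Since $(1+\rho)^2/b^2=\theta+O(\tau)$, the number of queries is at most
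$$d+n_c\,t_{\max}\big(\lceil dN^{35\tau}\rceil+O(d\ell)\big)=d\,(N/d)^\theta N^{O(\tau)}.$$
As $\tau$ can be arbitrarily small and $N\le d^C$, statement 2 follows. □
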